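# Embedding Aggregation at Asymptotically Plaintext Cost against Semi-Honest Coalitions of Any Size, from LWE

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated representation learning, each of $N$ clients holds embeddings in $\mathbb F_p^d$ of at most $m$ private entities, and needs the average of each over its holders. The SecEA protocol of Li et al. protects this computation against fewer than $N/2$ semi-honest clients, or against the server alone, and discloses the union of the entity sets. We give a constant-round protocol, CycEA, that does not disclose the union and is statistically private against any number of semi-honest clients. Under learning with errors (LWE) with subexponential modulus, it is also computationally private against a semi-honest server colluding with any number of clients. Beyond its outputs, such a coalition learns only which of its own entities have an honest holder, which the outputs already reveal unless two averages coincide exactly. For security parameter $\kappa$, each client sends and receives at most $md\log p+mN^2d^{4/5}\operatorname{poly}(\kappa)$ bits. The first term is necessary even without privacy, and it dominates once $d$ exceeds a fixed polynomial in $N$ and $\kappa$. No trusted setup or random oracle is used.**

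***Index Terms*—Federated Representation Learning, Entity Privacy, Server–Client Collusion, Learning with Errors.**

## I. Introduction

In federated representation learning (FRL), clients train embeddings of overlapping sets of entities and periodically average the embeddings of each entity. Without privacy this step is cheap: a client uploads its own embeddings and downloads as many averages. With privacy, the server must combine the right embeddings without learning which ones belong together, who supplied them, or how many there are.

Li, Tang, Zhu, Zhang, Sun and Dong [1], extending [2], formalized this task and proposed SecEA. Their main theorem gives statistical privacy against $T<N/2$ clients and computational privacy against the server. It has three limitations. The server may not collude with any client. Every client learns the union of the entity sets, and removing this requirement is posed as an open problem in [1, Sec. VII-B]. Finally, if the union has size $M$ and $K=\lfloor (N+1)/2\rfloor-T$, each client uploads on the order of $dMN/K+mMN$ field elements, in addition to Paillier ciphertexts. At the largest threshold this can be of order $N^2$ times the plaintext cost.

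We remove the first two limitations, and for long embeddings we also remove the third. Table I compares the results.

TABLE I. Guarantees against static semi-honest adversaries.

| | SecEA [1] | CycEA |
|---|---|---|
| Clients alone (statistical) | $T<N/2$ | any number |
| Server alone (computational) | private | private |
| Server with clients (computational) | not covered | any number, up to the overlap set (1) |
| Union of entity sets | disclosed | not disclosed |
| Upload over plaintext size, large $d$ | $\Omega(MN/(Km))$ | $1+o(1)$ |
| Download over plaintext size, large $d$ | $\Omega(MN/(Km))$ | $1+o(1)$ |
| Assumptions | Paillier, Diffie–Hellman | LWE, subexponential modulus |

Our contributions are as follows.

- **Privacy without a threshold or a public union.** CycEA meets the definition of [1] for every $T\le N-1$, with a simulator that is not given the union. It also covers coalitions containing the server (Theorem 1).
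- **Optimal leading cost.** The leading terms of upload and download equal the plaintext size, with constant one (Theorem 2 and Proposition 1).
- **Other aggregation rules.** With twice the upload, the average can be replaced by any rule with efficient circuits of polylogarithmic depth, such as a rounded mean or a coordinatewise median (Theorem 3).

The difficulty is to obtain the privacy and the cost together. Threshold homomorphic encryption gives the privacy, but each client then helps decrypt all $Nmd$ output symbols. We use it only to produce short keys and hints, with which the server decodes the long outputs itself.

Two arguments show that these hints are safe. First, the masks of an entity's holders form a *cycle of encrypted seeds*, and one honest holder makes the rest of the cycle opaque. Second, an *exchange lemma* shows that the hints do not reveal which uploads were combined or with what weights.

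### Related works

**Sparse and submodel aggregation.** Secure aggregation [3] adds vectors whose coordinates are already aligned. The submodel protocols of [4], [5] align them by computing a set union. SecEmb [6] hides item indices at a cost nearly proportional to a client's own embeddings, but requires two servers that do not collude.

**Anonymous routing.** Shi and Wu [7] use bilinear groups to let one untrusted router apply a hidden permutation, after a trusted setup and at $\operatorname{poly}(\kappa)$ bits per message bit. Bunn, Kushilevitz and Ostrovsky [8] improve the router's work and the assumptions. These are the closest antecedents of our hidden alignment. We additionally need to average an unknown number of messages, and to do so at rate one.

**General secure computation.** Threshold homomorphic encryption [9] makes communication depend on input and output lengths rather than circuit size. Later work studies compilers that preserve total communication [10] and protocols that are succinct in their inputs [11]. Our measure is the traffic of each client, known as bottleneck complexity [12], when all clients have long private outputs. Hubáček and Wichs [13] identify barriers to communicating less than the output length for general functions, and circumvent them for semi-honest parties using obfuscation. We use the structure of aggregation instead. We know of no earlier protocol attaining the last column of Table I from LWE.

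**Techniques we build on.** Our masked maps use packed LWE encryption [14] with short decryption hints, in the spirit of split homomorphic encryption [15] and succinct homomorphic secret sharing [16]. Our links are a simple variant of shift-hiding shiftable functions [17]. The exchange lemma borrows from ring signatures [18] the idea that any one of several trapdoors can solve the same equation.

## II. Problem Formulation

### A. Notation

Write $[n]=\{1,\dots,n\}$. Logarithms are binary, $\|\cdot\|$ is the largest absolute entry, and $\mathbf 1_j$ is the $j$th unit vector. The parameters $N,m,d$ are bounded by arbitrary polynomials in $\kappa$. Estimates hold for sufficiently large $\kappa$, and the degree of $\operatorname{poly}(\kappa)$ does not depend on those polynomials. Computational indistinguishability is against polynomial-size circuits.

### B. Problem setting

There are $N\ge2$ clients, each with a private channel to a server that has no input. Fix a prime $p$ with $N<p\le2^\kappa$. Client $n$ holds $\mathcal E_n\subseteq\{0,1\}^\kappa$ and an embedding $h_{n,e}\in\mathbb F_p^d$ for each $e\in\mathcal E_n$. Positive bounds $m_n\ge|\mathcal E_n|$ are public, and $m=\max_nm_n$. For each $e\in\mathcal E_n$, client $n$ must obtain
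$$h_e=\frac{1}{|\{v:e\in\mathcal E_v\}|}\sum_{v:\,e\in\mathcal E_v}h_{v,e},$$
with division in $\mathbb F_p$, as in [2]. We treat one training round. Different rounds use independent executions, so the entity sets may change between them.

### C. Threat model

The adversary statically corrupts a set $\mathcal C$ of clients, and possibly the server. Corrupted parties follow the protocol. Their view consists of their inputs, the random values they sample, and the messages they receive. Define the *overlap set*
$$\mathcal O_{\mathcal C}=\Big(\bigcup_{n\in\mathcal C}\mathcal E_n\Big)\cap\Big(\bigcup_{n\notin\mathcal C}\mathcal E_n\Big).\tag{1}$$

### D. Secure embedding aggregation

**Definition 1.** A protocol is *collusion-secure* if the following hold for all inputs and all $\mathcal C\subsetneq[N]$.

- **Correctness.** All outputs are correct except with negligible probability.
- **Privacy against clients.** The view of $\mathcal C$ can be efficiently simulated, within negligible statistical distance, from the inputs and outputs of $\mathcal C$.
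- **Privacy against the server with clients.** The joint view of the server and $\mathcal C$ can be efficiently simulated, up to computational indistinguishability, from the inputs and outputs of $\mathcal C$ and the set $\mathcal O_{\mathcal C}$.

For $\mathcal C=\varnothing$, the last simulator receives no private data. Hence Definition 1 implies [1, Definition 1] for every $T\le N-1$.

*Remark 1.* If a coalition's entity $e$ is outside $\mathcal O_{\mathcal C}$, then $h_e$ equals the coalition's own average. If $e\in\mathcal O_{\mathcal C}$, the two differ unless the honest holders' average equals the coalition's in all $d$ coordinates. On inputs without such ties, the simulator can therefore compute $\mathcal O_{\mathcal C}$ itself. This inference from the output was noted in [2].

## III. Cryptographic Primitives

### A. Overview

We use three tools. An *evaluator* performs private computations with short outputs. A *masked map* lets the server apply a hidden linear map to long vectors. A *link* is a short description of the difference between two pseudorandom masks. All three rest on the following assumption [19].

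**Assumption 1 (LWE with subexponential modulus).** Let $\chi$ be the discrete Gaussian of parameter $2\sqrt\nu$, truncated to $[-\nu,\nu]$. There is a constant $\gamma\in(0,1)$ such that, for $q\le2^{\nu^\gamma}$ and polynomially bounded $\mu$, the pair $(A,As+\varepsilon)$ is computationally indistinguishable from uniform. Here $A\in\mathbb Z_q^{\mu\times\nu}$ and $s\in\mathbb Z_q^\nu$ are uniform, and $\varepsilon\leftarrow\chi^\mu$.

### B. Homomorphic encryption

We use the scheme of Gentry, Sahai and Waters (GSW) [20], with the linear decryption property described in [21].

**Fact 1.** Let $\mu=(\nu+1)\lceil\log q\rceil+2\kappa$. There is a bit encryption scheme with public keys $(A,t)\in\mathbb Z_q^{\mu\times\nu}\times\mathbb Z_q^\mu$ that has the following properties.

(a) Under a uniform public key, encryptions of $0$ and $1$ are statistically indistinguishable, even given the key.

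(b) Suppose $t=As+\varepsilon$ with $\|\varepsilon\|\le\eta$. Given encryptions of the bits of $\sigma$, a one-output Boolean circuit $\psi$ of fan-in two and depth $D$, and $z\in\mathbb Z_q$, one can compute $(v,v_0)\in\mathbb Z_q^\nu\times\mathbb Z_q$ with
$$v_0-\langle v,s\rangle=z\,\psi(\sigma)+\varepsilon',\qquad|\varepsilon'|\le\eta\,\mu^{O(D+1)}.$$
The computation is deterministic, takes polynomial time, and has depth $(D+1)\operatorname{polylog}\mu$.

### C. Evaluator

An *evaluator* is an ideal party that receives an input from each client, draws a hidden uniform tape $\omega$, and answers a constant number of calls. In a call, the server supplies a polynomial-size circuit of depth at most $\kappa$, in which any data it holds may be hard-wired. The evaluator applies the circuit to the inputs and $\omega$, and gives each party a designated part of the result. All lengths are public.

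Let $\Lambda\ge1$ be the total length of the inputs, the tape and the results. Hard-wired data do not count towards $\Lambda$. The next lemma adapts the method of [9] so that privacy against clients is statistical.

**Lemma 1.** *An evaluator can be replaced by a constant-round protocol costing each client $\Lambda\operatorname{poly}(\kappa)$ bits, without changing the distribution of the results. A coalition's new view can be efficiently simulated from its old view. The simulation is statistical if the coalition excludes the server. Under Assumption 1, it is computational if the coalition contains the server and excludes some client.*

*Proof.* Use Fact 1 with modulus $q'=2^{\kappa^2}$ and dimension $\lceil\kappa^{2/\gamma}\rceil$. The server announces a uniform $A$. Client $n$ returns an LWE sample $t_n=As_n+\varepsilon_n$, and the server announces $t=\sum_nt_n$. Client $n$ then sends the server encryptions under $(A,t)$ of its input, a uniform string $\omega_n$, and a one-time pad for its results. The server draws $\omega_0$, and the tape is $\omega=\omega_0\oplus\dots\oplus\omega_N$.

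Let $y$ be a result bit, XORed with the recipient's pad if the recipient is a client. The server applies Fact 1(b) with $z=q'/2$ and adds $x^\top(A,t)$ for a fresh uniform $x\in\{0,1\}^\mu$. This gives $(v,v_0)$, whose error is at most some public bound $\eta'=2^{O(\kappa\log\kappa)}$. The server announces $v$. Client $n$ replies with $\langle v,s_n\rangle+\zeta_n$, where $\zeta_n$ is a uniform integer in $[-2^\kappa\eta',2^\kappa\eta']$. Since $(N2^\kappa+1)\eta'<q'/4$, subtracting the replies from $v_0$ and rounding always yields $y$. The server forwards padded bits to their recipients. All bits of a call are handled in parallel, which gives the stated cost.

Clients receive only $A$, $t$, the vectors $v$, and their padded results. The key is independent of the data, and $\omega$ is independent of $\omega_1,\dots,\omega_N$. Each $x$ affects their view only through its own $v$. By the leftover hash lemma, the vectors $v$ are therefore statistically close to independent uniform vectors. This proves the statistical claim.

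Now suppose the server is corrupted and client $n^*$ is honest. Replace each reply of $n^*$ by
$$v_0-(q'/2)y-\sum_{n\ne n^*}\langle v,s_n\rangle+\zeta_{n^*},$$
where $y$ is the true bit. Each replacement costs statistical distance at most $2^{-\kappa}$. Now $s_{n^*}$ and $\varepsilon_{n^*}$ are used only in $t_{n^*}$, which we make uniform by Assumption 1. The public key is then uniform, so Fact 1(a) lets us replace all honest ciphertexts by encryptions of zero. In the resulting experiment, $\omega$ is independent of the coalition's shares of it, and the padded results of honest clients are uniform. The experiment can thus be generated from the old view. ∎

### D. Masked maps

From now on, let
$$\Delta=2^{3\kappa},\qquad q=p\Delta,\qquad\Gamma=2^{2\kappa},\qquad\nu=\lceil(4\kappa)^{1/\gamma}\rceil.$$
Put $B=\lceil d^{1/5}\rceil$ and $Q=\lceil d/B\rceil$. After padding with zeros, an embedding is an element of $\mathbb V=\mathbb F_p^{B\times Q}$. In computations modulo $q$, field elements are represented by $0,\dots,p-1$.

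For $z\in\{0,\dots,q-1\}$, let $\mathrm{rd}(z)=\lfloor z/\Delta\rfloor\in\mathbb F_p$, and extend this map entrywise. Let $P\in\mathbb Z_q^{B\times\nu}$ be public and uniform. A *seed* is a uniform matrix $k\in\mathbb Z_q^{\nu\times Q}$. As in [22], it expands to the mask
$$G(k)=\mathrm{rd}(Pk)\in\mathbb V.$$

Let $X\in\mathbb Z_q^{B\times\ell}$ and $u\in\{0,\dots,p-1\}^{\ell\times Q}$, with $\ell$ polynomially bounded. The algorithm $\mathsf{Mask}(X,u;k)$ draws a uniform $U\in\mathbb Z_q^{\nu\times\ell}$ and $R\leftarrow\chi^{B\times\ell}$, and outputs
$$E=PU+R+X,\qquad r=Uu-k.$$
We call $r$ the *hint*. Define $\mathsf{Open}(E,r;u)=\mathrm{rd}(Eu-Pr)$. The pair $(E,r)$ has $(B\ell+Q)\operatorname{poly}(\kappa)$ bits.

For a weight vector $w$ over $\mathbb F_p$ and a tuple $u=(u_j)$ of elements of $\mathbb V$, stacked vertically, write $\langle w,u\rangle=\sum_jw_ju_j$. We write $\mathsf{Mask}(w,u;k)$ for the case $X=\Delta(w\otimes I_B)$, in which $Xu=\Delta\langle w,u\rangle$.

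The indistinguishability claims below hold jointly with $P$ and with any side information generated efficiently from $P$, independently of the fresh randomness in question. This information may include $X$ and $u$. The reductions simply generate it themselves.

**Lemma 2.** *Call a seed $k$ safe if $\mathrm{rd}(Pk+\varepsilon+\Delta y)=G(k)+y$ for all $y\in\mathbb V$ and all $\|\varepsilon\|\le\Gamma$.*

*(a) A seed is safe except with negligible probability. If $k$ is safe and $Xu=\Delta y+\varepsilon$ with $\|\varepsilon\|\le\Gamma/2$, then $\mathsf{Mask}(X,u;k)$ opens to $y+G(k)$.*

*(b) Under Assumption 1, $G(k)$ is indistinguishable from uniform if $k$ is used nowhere else.*

*(c) Under Assumption 1, $E$ alone is indistinguishable from uniform. If $k$ is used nowhere else, so is $(E,r)$.*

*Proof.* (a) A row of $P$ defines a surjection onto $\mathbb Z_q$ unless all its entries are even or all are divisible by $p$. This exception has probability at most $2^{1-\nu}$ per row. Otherwise, each entry of $Pk$ is uniform and lies within $\Gamma$ of a multiple of $\Delta$ with probability at most $(2\Gamma+1)/\Delta$. A union bound proves safety. Finally,
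$$Eu-Pr=Pk+Ru+Xu,\qquad\|Ru\|\le\ell\nu p\le\Gamma/2.$$

(b) If $k$ is safe, then $G(k)=\mathrm{rd}(Pk+\varepsilon)$ for $\varepsilon\leftarrow\chi^{B\times Q}$. Apply Assumption 1 to each column, and note that $\mathrm{rd}$ maps the uniform distribution to the uniform distribution.

(c) Apply Assumption 1 to each column of $PU+R$. If $k$ has no other use, then $r$ is uniform and independent of everything else. ∎

### E. Links

Let $f$ be a public $\mathbb V$-valued function with a polynomial-size circuit of depth $\operatorname{polylog}\kappa$. A *link* for $f$, with secret $\sigma$ and seed $a$, is formed as follows.

Generate a fresh GSW key with secret $s$, modulus $q$ and dimension $\nu$. Let $\mathrm{ct}$ consist of the public key and encryptions of the bits of $\sigma$. For each entry of $f$, apply Fact 1(b) to its $i$th bit with $z=2^i\Delta$, and add the results over $i\ge0$. The resulting $(v,v_0)$ has $v_0-\langle v,s\rangle$ equal to $\Delta$ times that entry of $f(\sigma)$, up to an error of $2^{\operatorname{polylog}\kappa}\le\Gamma/2$.

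Let $u(\mathrm{ct})$ be the binary matrix with $Q$ columns in which each column lists the binary digits of the $B$ pairs $(v,v_0)$ for that column of $f$. Since $v_0-\langle v,s\rangle$ is linear in these digits, there is a matrix $X_s$, depending only on $s$, with
$$X_s\,u(\mathrm{ct})=\Delta f(\sigma)+\varepsilon,\qquad\|\varepsilon\|\le\Gamma/2.$$
The link is $\mathcal K=(\mathrm{ct},E,r)$, where $(E,r)\leftarrow\mathsf{Mask}(X_s,u(\mathrm{ct});a)$. It has $(|\sigma|+B^2+Q)\operatorname{poly}(\kappa)$ bits. Anyone holding it can compute its *value*
$$\mathrm{Val}(\mathcal K)=\mathsf{Open}(E,r;u(\mathrm{ct})).$$
A *blank link* consists of a uniform public key, encryptions of $|\sigma|$ zeros, and a uniform pair $(E,r)$. Its value is defined by the same formula.

**Lemma 3.** *If $a$ is safe, then $\mathrm{Val}(\mathcal K)=G(a)+f(\sigma)$. Under Assumption 1, if $a$ is independent of $\sigma$ and used nowhere else, then $\mathcal K$ is indistinguishable from a blank link, even given $\sigma$.*

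*Proof.* The first claim is Lemma 2(a). For the second, make $(E,r)$ uniform by Lemma 2(c). Then $s$ is used only in the public key, which we make uniform by Assumption 1. Fact 1(a) now replaces $\sigma$ by zeros. ∎

We use two kinds of links, both with seed $a$. An *ordinary link* $a\to b$ has secret $b$ and value $G(a)-G(b)$. A *closing link* $a\to b$ has secret $(b,\alpha,\rho,k)$, where $\alpha\in[N]$ and $\rho,k$ are seeds, and has value
$$G(a)-G(b)+\tau,\qquad\tau=\alpha\big(G(\rho)-G(k)\big).\tag{2}$$
In both cases $f$ consists of matrix products, modular reduction and rounding, so it has the required depth.

## IV. CycEA Protocol

We describe the protocol with an evaluator, which is then removed by Lemma 1. The evaluator draws all its randomness from $\omega$, so its second call can reuse the seeds of its first.

**Setup Phase.** Let $\beta\ge1$ be the least power of two with $\beta\ge md^{-2/5}$. The server announces $P$ and a $2\kappa$-wise independent hash function from $\{0,1\}^\kappa$ to $\beta$ *buckets*. If $\beta=1$, client $n$ has $m_n$ *slots*. Otherwise it has $\lceil m_n/\beta+4\kappa d^{1/5}\rceil$ slots in each bucket.

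A client puts each entity in a separate slot of its bucket and discards any excess. It fills its free slots with dummy entities, which have zero embeddings and labels that no other slot can have.

Buckets are processed in parallel with independent randomness, so we describe one. It has $L\ge N$ slots, whose owners are public. Slot $j\in[L]$ holds an entity $e(j)$ and an embedding $x_j\in\mathbb V$. The server also samples a uniform $c_0\in\mathbb V$. This vector has weight zero in every average and is needed only in the proof.

**Phase 1 (Mask Distribution).** The clients input the labels $e(j)$ to the evaluator. In the first call, the evaluator draws seeds $a_j,b_j$ for each slot $j$ and gives its owner an ordinary link $\mathcal K_j:a_j\to b_j$. The seeds themselves are given to no one.

**Phase 2 (Upload).** The owner of slot $j$ sends the server
$$c_j=x_j+\mathrm{Val}(\mathcal K_j).\tag{3}$$

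**Phase 3 (Private Alignment).** In the second call, with $c_0,\dots,c_L$ hard-wired, the evaluator assigns the distinct entities to distinct *rows* in $[L]$ uniformly at random.

Suppose row $i$ receives an entity $e$ occupying the slots $S_i=\{j_1<\dots<j_\alpha\}$. Note that $\alpha\le N$. The evaluator draws seeds $k_i,\rho_i,g_1,\dots,g_{N-\alpha}$ and forms the cycle
$$a_{j_1}\to b_{j_1}\to a_{j_2}\to b_{j_2}\to\cdots\to a_{j_\alpha}\to b_{j_\alpha}\to g_1\to\cdots\to g_{N-\alpha}\to a_{j_1}.\tag{4}$$
Of its $N+\alpha$ arrows, $\alpha$ are the clients' links. The evaluator creates links for the other $N$, listed in the order shown. We call these the *server links* of row $i$. The last is a closing link with parameters $\alpha,\rho_i,k_i$, and the rest are ordinary.

Let $z_i$ be the sum of the values of the server links, and put $u_i=(c_0,c_1,\dots,c_L,z_i)$. Let $w_i$ have weight $1/\alpha$ on $z_i$ and on each $c_j$ with $j\in S_i$, and weight zero elsewhere. The evaluator computes
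$$(E_i,r_i)\leftarrow\mathsf{Mask}(w_i,u_i;k_i).$$
A row with no entity gets $N$ blank links of the same formats and a uniform pair $(E_i,r_i)$. Its $z_i$ and $u_i$ are defined as above.

The evaluator next computes $Y=(Y_1,\dots,Y_L)$, where $Y_i=\mathsf{Open}(E_i,r_i;u_i)$. For each slot $j$, whose entity lies in row $i(j)$, it draws a seed $k'_j$ and computes
$$(E'_j,r'_j)\leftarrow\mathsf{Mask}(\mathbf 1_{i(j)},Y;k'_j).$$
The server receives all server links and all pairs $(E_i,r_i)$ and $(E'_j,r'_j)$. The owner of slot $j$ receives $\rho_{i(j)}$ and $k'_j$. The long vectors $z_i$ and $Y_i$ are not output.

**Phase 4 (Retrieval).** The server recomputes all $z_i$ and $Y_i$. It sends $y_j=\mathsf{Open}(E'_j,r'_j;Y)$ to the owner of slot $j$, who outputs $y_j-G(k'_j)-G(\rho_{i(j)})$.

### A. Illustrative example

Let three clients have one slot each, and suppose only clients 1 and 2 hold $e$. Its cycle is $a_1\to b_1\to a_2\to b_2\to g\to a_1$. The values of the three server links add up to
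$$z=G(b_1)-G(a_2)+G(b_2)-G(a_1)+2\big(G(\rho)-G(k)\big).$$
Hence $(c_1+c_2+z)/2=h_e+G(\rho)-G(k)$, and the row opens to $h_e+G(\rho)$.

Suppose the server colludes with client 1. They hold every link of the cycle except $a_2\to b_2$, the only link that encrypts $b_2$. The proof uses this gap to blank $b_2\to g$, then $g\to a_1$, and so on around the cycle. The exchange lemma then hides whether the other holders are client 2, client 3, or both.

## V. Theoretical Analysis

### A. Security analysis

Lemma 2(c) does not apply to a row whose output a corrupted client learns, because its seed $k_i$ is then tied to the uploads. The next lemma shows that the weights remain hidden nonetheless.

Let $H$ and $F$ be disjoint index sets, and let $I$ be a set with $|I|<|H|$, all of polynomial size. For each $i\in I$, we are given a target $Z_i\in\mathbb V$ and a tuple $v_i\in\mathbb V^F$ as side information. Consider weights $W=(w_i)_{i\in I}$ with $w_i\in\mathbb F_p^{H\cup F}$. A *pivot* of row $i$ is an index $j\in H$ at which $w_i$ is nonzero and every other row is zero. Call $W$ *admissible* if every row has a pivot.

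For admissible $W$, the experiment $\mathsf{Exp}(W)$ draws independent seeds $k_i$, and then draws $c\in\mathbb V^H$ uniformly subject to
$$\langle w_i,(c,v_i)\rangle=Z_i-G(k_i)\qquad(i\in I).\tag{5}$$
It outputs $c$ and the pairs $\mathsf{Mask}(w_i,(c,v_i);k_i)$ for $i\in I$.

**Lemma 4 (Exchange lemma).** *Under Assumption 1, $\mathsf{Exp}(W)$ and $\mathsf{Exp}(W')$ are computationally indistinguishable for all admissible $W$ and $W'$.*

*Proof.* First consider a *move*: $W$ and $W'$ differ only in row $i$, and this row has a common pivot $j$ with the same weight $\theta$ in both.

Drop the subscript $i$. Let the superscript $j$ denote the part of a matrix belonging to index $j$, and let the superscript $-$ denote the remaining part. Thus $(c,v_i)$ splits into $c_j$ and $u^-$. The variable $c_j$ occurs only in constraint $i$. We may therefore sample the other seeds and $u^-$ first, subject to the other constraints, without using $w^-$ or $k$. Then
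$$c_j=\theta^{-1}\big(Z-G(k)-\langle w^-,u^-\rangle\big).$$

Put $\tilde k=k-U^-u^-$. This matrix is uniform and independent of $U$, $R$ and everything sampled earlier. We have
$$r=U^jc_j-\tilde k,\qquad E^-u^-+P\tilde k=Pk+R^-u^-+\Delta\langle w^-,u^-\rangle.$$
Whenever $k$ is safe, it follows that
$$c_j=\theta^{-1}\Big(Z-\mathrm{rd}\big(E^-u^-+P\tilde k\big)\Big).\tag{6}$$

Up to negligible statistical distance, we can thus run the experiment as follows. After sampling $u^-$, sample $E$ and $\tilde k$, define $c_j$ by (6), and set $r=U^jc_j-\tilde k$. Then compute the other rows' pairs as usual. This procedure uses $U^-$, $R^-$ and $w^-$ only through $E^-$. By Lemma 2(c), we may make $E^-$ uniform. The experiment is then the same for $W$ and $W'$, which settles the case of a move.

It remains to connect any admissible $W$ to fixed weights by $O(|I|)$ moves. Fix an injection $\varphi:I\to H$. One move per row erases all its entries except one pivot. Each row now occupies a single index, and some index of $H$ is unoccupied because $|I|<|H|$. A row can be relocated to any unoccupied $j'\in H$ by the two moves
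$$\theta\mathbf 1_j\ \longrightarrow\ \theta\mathbf 1_j+\mathbf 1_{j'}\ \longrightarrow\ \mathbf 1_{j'}.$$
Process each $i\in I$ in turn. If $\varphi(i)$ is occupied, relocate its occupant, which cannot be a row processed earlier. Then relocate row $i$ to $\varphi(i)$. This ends at $(\mathbf 1_{\varphi(i)})_{i\in I}$ whatever $W$ was. ∎

**Theorem 1.** *Under Assumption 1, CycEA is collusion-secure in the sense of Definition 1. Correctness and privacy against clients hold without the assumption.*

*Proof.* By Lemma 1, it suffices to treat the protocol with the evaluator.

We first bound the probability of overflow. The inequality of Bellare and Rompel [23] states that, for even $t\ge4$, a sum of $t$-wise independent $[0,1]$-valued variables with mean $\lambda$ deviates from $\lambda$ by at least $a$ with probability at most $8((t\lambda+t^2)/a^2)^{t/2}$. Take $t=2\kappa$, $\lambda\le m_n/\beta\le d^{2/5}$ and $a=4\kappa d^{1/5}$. A given client then overflows a given bucket with probability at most $8\cdot2^{-\kappa}$. We ignore overflow from now on.

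*Correctness.* Suppose all seeds are safe. By Lemma 3, the values of the links in (4) telescope to $\tau$. Hence $\sum_{j\in S_i}c_j+z_i=\sum_{j\in S_i}x_j+\tau$, or equivalently
$$\langle w_i,u_i\rangle=h_e+G(\rho_i)-G(k_i).\tag{7}$$
Lemma 2(a) gives $Y_i=h_e+G(\rho_i)$, and then
$$y_j=h_{e(j)}+G(\rho_{i(j)})+G(k'_j).\tag{8}$$

*Privacy against clients.* Besides $P$ and the hash function, the coalition receives $\mathcal K_j$, $\rho_{i(j)}$, $k'_j$ and $y_j$ for each of its slots. The simulator samples $P$, the hash function and the links as in the protocol, which requires no input. It draws one seed $\rho$ for each distinct entity of the coalition and one seed $k'_j$ for each slot. It then defines $y_j$ by (8). This agrees with the real view unless some seed is unsafe.

*Privacy against the server with clients.* Fix the hash function and the assignment of entities to rows. Given $P$, the buckets are independent and efficiently samplable, so we modify them one at a time.

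Call a slot *corrupt* or *honest* according to its owner. Call a nonempty row *internal* if all its slots are corrupt, *external* if all are honest, and *mixed* otherwise. In each hybrid below, the vectors $z_i$ and $Y_i$ and the corrupt uploads (3) are computed by the protocol's formulas from the current links and pairs.

**Step 1 (Honest retrievals).** For honest $j$, the seed $k'_j$ enters the view only through $r'_j$. By Lemma 2(c), make $(E'_j,r'_j)$ uniform.

**Step 2 (Cutting the cycles).** Fix an external or mixed row $i$. The links of its honest slots are not in the view. Deleting them cuts (4) into paths. For each honest $j\in S_i$, one path leads from $b_j$ to $a_{j^+}$, where $j^+$ is the next honest slot in cyclic order, possibly $j$ itself.

Let $V_j$ be the sum of the values of the links on this path. Let $\delta_j$ be $1$ if the path contains the closing link, and $0$ otherwise. When all seeds are safe, $V_j=G(b_j)-G(a_{j^+})+\delta_j\tau$, and so
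$$c_j=x_j+G(a_j)-G(a_{j^+})-V_j+\delta_j\tau.\tag{9}$$
We now *define* the honest uploads by (9), with $V_j$ computed from the links and $\tau$ from (2). We no longer generate the honest links. This changes the view by a negligible statistical distance.

After this change, $b_j$ is used only as the seed of the first link on its path. Lemma 3 lets us blank that link. If the path has a second link, its seed was encrypted only in the first, so we can blank the second link too. Continuing in this way blanks all links on all paths, including those held by corrupted clients.

**Step 3 (Honest uploads).** For honest $j\in S_i$, the seed $a_j$ now occurs only through $G(a_j)$ in (9). By Lemma 2(b), replace these masks by independent uniform vectors. Their cyclic differences are uniform subject to having sum zero. Moreover,
$$\sum_{j\in S_i\text{ honest}}\delta_j=1,\qquad\sum_{j\in S_i\text{ honest}}V_j=z_i+\sum_{j\in S_i\text{ corrupt}}(c_j-x_j).$$
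Summing (9) therefore shows that the honest uploads of row $i$ are uniform subject to the single constraint (7). Apply Steps 2 and 3 to every external and mixed row.

**Step 4 (External rows).** In an external row, $\rho_i$ is given to no corrupted party and occurs only through $G(\rho_i)$ in (7). Make this mask uniform by Lemma 2(b). The row's uploads become uniform and independent of $k_i$. Then $k_i$ occurs only in $r_i$, and Lemma 2(c) makes $(E_i,r_i)$ uniform. External rows are now generated exactly like empty rows.

**Step 5 (Mixed rows).** Let $I$ be the set of mixed rows. Let $H$ consist of $0$ and the honest slots, and let $F$ consist of the corrupt slots and the last position of $u_i$. The sets $S_i$ are disjoint, and each mixed row has an honest slot. Hence $(w_i)_{i\in I}$ is admissible and $|I|<|H|$.

Sample the remaining links, the corrupt uploads, the seeds $\rho_i$ and the seeds of the internal rows first. Given these, the vectors $(c_j)_{j\in H}$ and the pairs $(E_i,r_i)_{i\in I}$ are distributed as $\mathsf{Exp}((w_i)_{i\in I})$, with targets $Z_i=h_e+G(\rho_i)$. The rest of the view can be generated efficiently afterwards, without the seeds $k_i$ or the matrices $U,R$ of the mixed rows. By Lemma 4, we may replace each $w_i$, $i\in I$, by $\mathbf 1_{\varphi(i)}$, where $\varphi$ maps $I$ in increasing order onto the first $|I|$ elements of $H$.

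**The simulator.** In the last hybrid, the assignment of rows matters only through its restriction to the coalition's entities, which is a uniform injection. The simulator samples $P$, the hash function and this injection. It uses $\mathcal O_{\mathcal C}$ to tell mixed rows from internal ones.

For internal rows it knows all slots and embeddings, and it generates their links as in the protocol. It makes all other links blank and computes the corrupt uploads by (3). For mixed rows it knows $h_e$, so it can draw the seeds $\rho_i$ and run $\mathsf{Exp}((\mathbf 1_{\varphi(i)})_{i\in I})$. This supplies $c_0$, all honest uploads and the pairs of the mixed rows.

Finally, it chooses uniform pairs for the rows not assigned to the coalition's entities and for the honest retrievals. It computes the pairs of the internal rows and the corrupt retrievals as in the protocol. The result is exactly the last hybrid. There are polynomially many hybrids, so the theorem follows. ∎

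### B. Complexity analysis

**Theorem 2.** *CycEA runs in polynomial time and a constant number of rounds. Including setup, the upload and the download of client $n$ are each at most*
$$m_nd\log p+mN^2d^{4/5}\operatorname{poly}(\kappa)\quad\text{bits}.$$

*Proof.* If $\beta>1$, then $\beta<2md^{-2/5}$. In all cases, client $n$ therefore has at most $m_n+10\kappa md^{-1/5}$ slots in total, and
$$L=O(\kappa Nd^{2/5}),\qquad\beta L=O(\kappa Nm).$$

**Long messages.** For each slot, a client sends one element of $\mathbb V$ and receives one. Encode all these symbols jointly. Since $BQ<d+B$, each direction costs at most $m_nd\log p+md^{4/5}\operatorname{poly}(\kappa)$ bits. The matrix $P$ and the hash function take $B\operatorname{poly}(\kappa)$ bits.

**Evaluator depth.** The evaluator finds the sets $S_i$ and the positions within them by comparing all pairs of labels and counting. To assign rows, it gives each slot a random $2\kappa$-bit tag and sends each entity to the rank of its first slot's tag. It samples from $\mathbb Z_q$ by reducing a longer random integer, and obtains samples from $\chi$ and inverses of counts from tables. The sampling errors are negligible. What remains is a constant number of layers of selections, modular matrix operations and homomorphic evaluations. Both circuits therefore have polynomial size and depth $\operatorname{polylog}\kappa\le\kappa$, so Lemma 1 applies.

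**Evaluator length.** In one bucket, the evaluator outputs $L+LN$ links of $(B^2+Q)\operatorname{poly}(\kappa)$ bits each, $2L$ pairs of $(LB^2+Q)\operatorname{poly}(\kappa)$ bits each, and $2L$ seeds. Its inputs and tape obey the same total bound. Using $L\ge N$, we get
$$\Lambda\le\beta L\,(LB^2+NQ)\operatorname{poly}(\kappa)\le mN^2d^{4/5}\operatorname{poly}(\kappa).$$
Lemma 1 completes the proof. ∎

A standard counting argument shows that the leading term cannot be improved.

**Proposition 1.** *Suppose $m_n\le\sum_{v\ne n}m_v$. Consider any protocol, private or not, that has fixed message lengths and is correct with probability at least $1/2$ on every input. Then client $n$ sends at least $m_nd\log p-1$ bits, and receives at least that many.*

*Proof.* Give client $n$ exactly $m_n$ entities, each held by exactly one other client. Fix the other clients' embeddings. By averaging, some choice of all coins makes the protocol correct for at least half of the $p^{m_nd}$ choices of client $n$'s embeddings. On those inputs, the other clients' outputs determine client $n$'s embeddings, and these outputs are a function of the bits that client $n$ sends. This proves the first bound. For the second, fix client $n$'s embeddings and vary those of the other holders. ∎

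### C. Other aggregation rules

The exact average of quantized embeddings can reveal the number of holders through its denominators, whatever protocol computes it. One may therefore prefer to release only a rounded mean. Robust rules such as the median are also of interest.

**Theorem 3.** *Let $\Phi$ map nonempty multisets of at most $N$ vectors in $\mathbb F_p^d$ to $\mathbb F_p^d$. Suppose it has efficiently constructible circuits of polynomial size and depth $\operatorname{polylog}\kappa$. Redefine $h_e$ as $\Phi$ applied to the embeddings of $e$. Then a variant of CycEA satisfies Theorems 1 and 2, except that the leading term of the upload is $2m_nd\log p$.*

*Proof.* In Phase 1, also give the owner of slot $j$ a fresh seed $\xi_j$. The owner uploads two vectors,
$$\bar c_j=x_j+G(\xi_j),\qquad c_j=\mathrm{Val}(\mathcal K_j).$$
Add the list $(j,\xi_j)_{j\in S_i}$, padded to $N$ entries, to the secret of the closing link of row $i$. Hard-wire all the $\bar c_j$ in its public function, and replace $\tau$ in (2) by
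$$\tau=\Phi\big((\bar c_j-G(\xi_j))_{j\in S_i}\big)+G(\rho_i)-G(k_i)=h_e+G(\rho_i)-G(k_i).$$
This function still has polylogarithmic depth. Replace the weights $1/\alpha$ by $1$.

Telescoping again gives (7) and (8). Correctness follows, and so does privacy against clients, whose view gains only the independent seeds $\xi_j$. Each row has one closing link, whose secret now has $NQ\operatorname{poly}(\kappa)$ bits, so the bound on $\Lambda$ is unchanged.

For coalitions with the server, perform Steps 1–3 with $x_j$ replaced by zero and with $\tau=h_e+G(\rho_i)-G(k_i)$ in (9). Every closing link that contained an honest $\xi_j$ is now blank. Such a seed therefore occurs only through $\bar c_j$, which we make uniform by Lemma 2(b). Steps 4 and 5 apply unchanged. The simulator first samples the honest $\bar c_j$ uniformly and the corrupt $\bar c_j$ as in the protocol, and then proceeds as before. ∎

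## VI. Discussion

### A. Role of the honest uploads

A coalition may receive far more output than any honest client sends, which is the situation behind the barriers of [13]. Aggregation has a useful special property: every output that the coalition cannot compute alone has an honest holder, and different entities use different honest slots. Each such output thus comes with a full-length honest upload, which serves as its pivot in Lemma 4. The server's vector $c_0$ only guarantees one spare index. Using a semi-honest party's randomness in this way follows [13].

### B. Limitation

The optimality is asymptotic. With equal set sizes, the second term of Theorem 2 is of lower order only when $d$ exceeds $N^{10}\operatorname{poly}(\kappa)$. The server's work is polynomial but heavy. We have not implemented CycEA and claim no practical advantage at dimensions such as $d=128$.

The adversary is static and semi-honest, and all clients must remain online. A coalition containing the server is allowed to learn $\mathcal O_{\mathcal C}$ even when a tie would conceal it. Such ties are degenerate for the exact average, but they may be common for some rules covered by Theorem 3. Coalitions of clients alone, and the server alone, have no such leakage.

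## VII. Conclusion

Under LWE with subexponential modulus, embedding aggregation can be protected against semi-honest coalitions of any size without disclosing the union of the entity sets. The only additional leakage is the overlap set, and only to coalitions that contain both the server and clients. For sufficiently long embeddings, the upload and download approach their plaintext cost. It remains open to reach this rate for short embeddings or against malicious parties.

## References

[1] S. Li, J. Tang, J. Zhu, K. Zhang, L. Sun, and C. Dong, "Secure embedding aggregation for cross-silo federated representation learning," *IEEE Trans. Inf. Forensics Security*, 2025, doi:10.1109/TIFS.2025.3580228.

[2] J. Tang, J. Zhu, S. Li, and L. Sun, "Secure embedding aggregation for federated representation learning," in *ISIT*, 2023.

[3] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

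[4] C. Niu *et al.*, "Secure federated submodel learning," arXiv:1911.02254, 2019.

[5] Z. Wang and S. Ulukus, "Private federated submodel learning via private set union," arXiv:2301.07686, 2023.

[6] P. Mai, Y. Ding, Z. Lyu, M. Du, and Y. Pang, "SecEmb: Sparsity-aware secure federated learning of on-device recommender system with large embedding," in *ICML*, 2025.

[7] E. Shi and K. Wu, "Non-interactive anonymous router," in *EUROCRYPT*, 2021.

[8] P. Bunn, E. Kushilevitz, and R. Ostrovsky, "Anonymous permutation routing," in *TCC*, 2023.

[9] G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs, "Multiparty computation with low communication, computation and interaction via threshold FHE," in *EUROCRYPT*, 2012.

[10] N. Döttling, V. Goyal, G. Malavolta, and J. Raizes, "Interaction-preserving compilers for secure computation," in *ITCS*, 2022.

[11] "Reusable-input two-round MPC with input-succinct communication from LWE," arXiv:2612.38018, 2026.

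[12] E. Boyle, A. Jain, M. Prabhakaran, and C.-H. Yu, "The bottleneck complexity of secure multiparty computation," in *ICALP*, 2018.

[13] P. Hubáček and D. Wichs, "On the communication complexity of secure function evaluation with long output," in *ITCS*, 2015.

[14] C. Peikert, V. Vaikuntanathan, and B. Waters, "A framework for efficient and composable oblivious transfer," in *CRYPTO*, 2008.

[15] Z. Brakerski, N. Döttling, S. Garg, and G. Malavolta, "Candidate iO from homomorphic encryption schemes," in *EUROCRYPT*, 2020.

[16] D. Abram, L. Roy, and P. Scholl, "Succinct homomorphic secret sharing," in *EUROCRYPT*, 2024.

[17] C. Peikert and S. Shiehian, "Privately constraining and programming PRFs, the LWE way," in *PKC*, 2018.

[18] R. L. Rivest, A. Shamir, and Y. Tauman, "How to leak a secret," in *ASIACRYPT*, 2001.

[19] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

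[20] C. Gentry, A. Sahai, and B. Waters, "Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based," in *CRYPTO*, 2013.

[21] Z. Brakerski, N. Döttling, S. Garg, and G. Malavolta, "Leveraging linear decryption: Rate-1 fully-homomorphic encryption and time-lock puzzles," in *TCC*, 2019.

[22] A. Banerjee, C. Peikert, and A. Rosen, "Pseudorandom functions and lattices," in *EUROCRYPT*, 2012.

[23] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," in *FOCS*, 1994.
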